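\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newenvironment{subprop}{\begin{enumerate}[label=(\roman*),noitemsep]}{\end{enumerate}}

\newcommand{\mcI}{\mathcal{I}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\bD}{\mathbf{D}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\nb}{ne}

\begin{document}

\title{An Elementary Proof of the Optimal Number of Interventions\\ for Learning Causal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data determine a causal DAG only up to an equivalence class, which is described by an essential graph. Suppose the largest undirected clique of this graph has $\omega$ vertices. \citet{HB14} showed that one optimally chosen intervention leaves a worst-case clique number of exactly $\lceil \omega/2\rceil$. Hence $\lceil\log_2\omega\rceil$ interventions suffice to identify the DAG and may be needed, as \citet{E08} had conjectured. Their proof rests on the structure theory of essential graphs and on chordal graph theory. We give a proof that needs neither and starts directly from the graphical criterion for Markov equivalence. Both bounds come from one short induction that removes a sink. The proof applies to every interventional essential graph, covers adaptive strategies, and yields optimal targets in linear time.
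\end{abstract}

\noindent\textbf{Keywords:} Causal inference, interventions, Markov equivalence, essential graph, experimental design

\section{Introduction}

Different directed acyclic graphs (DAGs) can explain the same observations while disagreeing about which variable causes which. An intervention resolves some of these disagreements: it reveals the direction of each edge that joins a manipulated variable to an unmanipulated one. Further directions may then follow indirectly. This indirect gain has to be controlled in order to determine how many experiments are needed.

\citet{E08} conjectured that, for targets of unrestricted size, the worst-case number is $\lceil\log_2\omega\rceil$, where $\omega$ is the size of the largest clique of undecided edges. The conjecture and the one-step minimax formula behind it are the main theoretical result of \citet[Proposition~5 and Corollary~2 of the arXiv version]{HB14}. Their proof has three layers. The first is the characterization of essential graphs through chordal chain components and strongly protected arrows \citep{AMP97,HB12}. The second is a case analysis showing that an intervention acts on each chain component separately. The third uses perfect orderings to color a component, and lexicographic breadth-first search to orient it unfavorably.

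Later treatments keep the chordal foundation. \citet{SKDV15} prove lower bounds for adaptive strategies with targets of bounded size, and \citet{KDV17} show that a design fixed in advance must separate the endpoints of every undecided edge. Both start from a chordal component. \citet{CSB22} obtain a simple proof of the latter result from their characterization of verifying sets and the theorem of \citet{C95} on covered edge reversals. Together with \citet{Cai84}, this expresses the size of the best non-adaptive design through a chromatic number. It still leaves one to show that this number equals $\omega$ and that adaptivity does not help.

We replace all three layers by an induction on the number of vertices. It rests on the following observation: if two adjacent vertices are each a sink in some DAG of the equivalence class, then they are adjacent to the same other vertices. From this we obtain a coloring of the undirected part of the essential graph, together with a freely reorderable clique that has as many vertices as there are colors. The coloring gives the upper bound and the clique gives the lower bound.

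Section~\ref{sec:model} fixes the model and the learning problem, and Section~\ref{sec:background} describes two elementary operations on DAGs. Section~\ref{sec:optimal} states the key lemma and the theorem and discusses their relation to earlier arguments. All proofs are given in full in Appendix~\ref{sec:proofs}.

\section{Model}
\label{sec:model}

The causal structure is a DAG $D$ on a set $V$ of $p\ge 1$ vertices. We write $\pa_D(v)$ for the set of parents of $v$. The \textbf{skeleton} of $D$ is its underlying undirected graph. A \textbf{v-structure} is a configuration $a\to b\leftarrow c$ with $a$ and $c$ distinct and non-adjacent.

\subsection{Causal Calculus}

An intervention is specified by its \textbf{target} $I\subset V$. It turns $D$ into the DAG $D^{(I)}$ in which the arrows into $I$ are deleted. The experiments already performed form a \textbf{family of targets} $\mcI$. As in \citet{HB14}, each vertex is assumed to lie outside at least one target; observational data correspond to $\mcI=\{\emptyset\}$. DAGs that these experiments cannot tell apart are called \textbf{$\mcI$-Markov equivalent}. The following criterion, due to \citet{VP90} in the observational case, translates this statistical notion into graph theory.

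\begin{theorem}[{\citealp[Theorem~10]{HB12}}]
\label{thm:criterion}
DAGs $D_1$ and $D_2$ are $\mcI$-Markov equivalent exactly when their skeletons agree, their v-structures agree, and the skeletons of $D_1^{(I)}$ and $D_2^{(I)}$ agree for each $I\in\mcI$.
\end{theorem}

A target \textbf{separates} two vertices, or the edge between them, if it contains exactly one of the two. An edge inside $I$ is always absent from $D^{(I)}$, an edge outside $I$ is always present, and an edge separated by $I$ is present exactly when it points out of $I$. The last condition of Theorem~\ref{thm:criterion} therefore says that \emph{$D_1$ and $D_2$ orient all separated edges alike}. We use it in this form. A reader who takes the criterion as the definition of equivalence needs no outside result to check our bounds.

The \textbf{$\mcI$-essential graph} $G=\mcE_\mcI(D)$ has the skeleton of $D$. An edge is an arrow of $G$ if all DAGs equivalent to $D$ give it that direction, and it is an undirected \textbf{line} otherwise. These DAGs are the \textbf{representatives} of $G$, and they form the set $\bD(G)$. The criterion immediately gives:
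\begin{equation}
\label{eq:line}
\text{a line is separated by no target in $\mcI$ and lies in no v-structure of a representative.}
\end{equation}
The \textbf{neighbors} $\nb_G(v)$ are the vertices joined to $v$ by a line; the word \emph{adjacent} refers to edges of either kind. A \textbf{clique} of $G$ is a set of pairwise neighbors, and $\omega(G)$ is the largest size of a clique. A \textbf{proper coloring} of $G$ gives neighbors different colors.

\subsection{Active Learning}

The learner knows $\mcI$ and $G_0=G$, but not the true DAG $D\in\bD(G)$. In step $j$, the learner chooses a target $I_j$ and is shown
\[
G_j=\mcE_{\mcI_j}(D),\qquad\text{where } \mcI_j=\mcI\cup\{I_1,\dots,I_j\}.
\]
A \textbf{strategy} is a deterministic rule for choosing $I_j$ from $G_0,\dots,G_{j-1}$. A list of targets fixed in advance is a special case. The DAG is \textbf{identified} after $k$ steps if $G_k=D$, or equivalently if $\omega(G_k)=1$. We ask for the smallest value of $\omega(G_k)$ that a strategy can guarantee.

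\section{Graph Theoretic Background}
\label{sec:background}

Our first operation removes a \textbf{sink}, that is, a vertex without outgoing arrows. Every DAG has one. We call $x$ a \textbf{possible sink} of $G$ if it is a sink of some representative. We write $G-x$ and $D-x$ for the graphs obtained by deleting $x$; in this situation $x$ is also dropped from all targets. For a DAG $F$ on $V\setminus\{x\}$, the DAG $F+x$ is obtained by adding $x$ as a sink, with an arrow from each vertex adjacent to $x$ in $G$.

\begin{lemma}
\label{lem:sink}
Let $x$ be a possible sink of an $\mcI$-essential graph $G$ with at least two vertices. Then $G-x$ is the essential graph of $D-x$ for every $D\in\bD(G)$, and $F+x\in\bD(G)$ for every $F\in\bD(G-x)$.
\end{lemma}

Sink removal underlies the extension algorithm of \citet{DT92}. Versions of Lemma~\ref{lem:sink} appear in \citet[Lemmas~1 and~2]{KSSU19} and \citet[Lemma~8]{BS26}.

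Our second operation reorders a set of vertices that have common parents.

\begin{definition}
A set $K\subset V$ is an \textbf{$\mcI$-block}, or simply a block, of a DAG $D$ if
\begin{enumerate}[label=(\alph*),noitemsep]
\item its vertices are pairwise adjacent,
\item no target in $\mcI$ separates two of them, and
\item the set $\pa_D(u)\setminus K$ is the same for all $u\in K$.
\end{enumerate}
\end{definition}

Adding a sink changes no existing parent set, so a block of $F$ is also a block of $F+x$.

\begin{lemma}
\label{lem:reorder}
Let $K$ be an $\mcI$-block of $D$. Reorienting the edges inside $K$ according to any linear order of $K$ gives a DAG that is $\mcI$-Markov equivalent to $D$. In particular, $K$ is a clique of $\mcE_\mcI(D)$.
\end{lemma}

For $|K|=2$, this is the covered edge reversal of \citet{C95}. Cliques at the start of an ordering of a chordal graph are permuted in this way by \citet{HB14} and \citet{WBL22}. \citet{PSS22} use cliques with shared parents to prove lower bounds on the number of interventions.

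\section{Optimal Intervention Targets}
\label{sec:optimal}

\subsection{Blocks and Colorings}

The next lemma is the core of the proof.

\begin{lemma}
\label{lem:key}
If $v$ is a possible sink of an $\mcI$-essential graph $G$, then $\{v\}\cup\nb_G(v)$ is a block of some representative of $G$.
\end{lemma}

It may be necessary to change the representative. For example, let $\mcI=\{\emptyset\}$ and let $D$ have the arrows $1\to2$, $2\to3$, $2\to4$ and $3\to4$. All four edges are lines of $G$. For the sink $v=4$, the set $\{2,3,4\}$ is not a block of $D$, because $1$ is a parent of $2$ alone. But $1$ is also a possible sink. Removing it and adding it back as a sink turns $\{2,3,4\}$ into a block.

Applying Lemma~\ref{lem:key} while removing one sink after another gives the two objects we need.

\begin{proposition}
\label{prop:minmax}
Every $\mcI$-essential graph $G$ has a proper coloring with $\omega(G)$ colors, and a representative with a block of size $\omega(G)$.
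\end{proposition}

\subsection{The Number of Interventions}

The learner uses the coloring, by intervening according to the binary digits of the colors. An adversary uses the block, by ordering it so that the next target splits it into two blocks.

\begin{theorem}
\label{thm:main}
Let $G$ be an $\mcI$-essential graph and let $k\ge0$.
\begin{subprop}
\item There are targets $I_1,\dots,I_k$, depending only on $G$, such that every $D\in\bD(G)$ satisfies
\[
\omega\bigl(\mcE_{\mcI\cup\{I_1,\dots,I_k\}}(D)\bigr)\le\lceil\omega(G)/2^k\rceil .
\]
\item For every strategy there is a true DAG $D\in\bD(G)$ for which $\omega(G_k)\ge\lceil\omega(G)/2^k\rceil$.
\end{subprop}
\end{theorem}

The results of \citet{HB14} follow by setting $k=1$, and by noting that $\lceil\omega(G)/2^k\rceil=1$ exactly when $k\ge\log_2\omega(G)$.

\begin{corollary}
\label{cor:eberhardt}
Every $\mcI$-essential graph $G$ satisfies
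\[
\min_{I\subset V}\ \max_{D\in\bD(G)}\omega\bigl(\mcE_{\mcI\cup\{I\}}(D)\bigr)=\lceil\omega(G)/2\rceil .
\]
A list of $\lceil\log_2\omega(G)\rceil$ targets fixed in advance identifies every $D\in\bD(G)$. No strategy, adaptive or not, guarantees identification with fewer targets.
\end{corollary}

In particular, choosing a one-step minimizer at every step also attains the optimal worst-case number of interventions.

\subsection{Discussion}

The passage from Proposition~\ref{prop:minmax} to Theorem~\ref{thm:main} uses known ideas. Binary encoding of colors appears in \citet{Cai84} and \citet{HB14}. Halving a clique is the idea behind the conjecture of \citet{E08}, and placing its intervened vertices first is the choice made by \citet{HB14}. The statements of Lemma~\ref{lem:key} and Proposition~\ref{prop:minmax} could also be deduced from the structure theory of essential graphs. Our contribution is their direct proof, which to our knowledge is new.

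That proof makes the structure theory unnecessary. We never need to know that $G$ is a chain graph, that its lines form a chordal graph, or which rules force an arrow. Since a block may have parents, we can work in the whole graph, and no reduction to chain components is required. The same lemma does the work of both the perfectness theorem in the upper bound and lexicographic breadth-first search in the lower bound.

The targets can be computed in linear time from $G$ alone. The proof of Proposition~\ref{prop:minmax} exhibits an ordering in which each vertex has fewer than $\omega(G)$ earlier neighbors. Hence every non-empty vertex set contains a vertex with fewer than $\omega(G)$ neighbors in that set, namely its last one. So we may repeatedly delete a vertex with the fewest remaining neighbors, and then color greedily in the reverse order of deletion; this uses at most $\omega(G)$ colors. The procedure is the smallest-last coloring of \citet{MB83}, which runs in time linear in the number of vertices and edges. Each target is then read off from one binary digit of the colors.

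As in \citet{HB14}, the lower bound concerns deterministic strategies. Randomization can lower the expected number of experiments \citep{HLV14}.

\section{Conclusion}

We derived the worst-case number of interventions needed to identify a causal DAG from the criterion for Markov equivalence alone. Two operations suffice: removing a sink and reordering a block. They show that the best clique number one can guarantee after $k$ interventions is exactly $\lceil\omega(G)/2^k\rceil$, whether or not the targets are chosen adaptively.

\appendix
\section{Proofs}
\label{sec:proofs}

The first two lemmas are direct checks of the criterion.

\begin{proof}[Proof of Lemma~\ref{lem:sink}]
Let $x$ be a sink of $D_0\in\bD(G)$. Deleting a vertex preserves agreement of skeletons, v-structures and separated edges. So $D-x$ is equivalent to $D_0-x$ for every $D\in\bD(G)$.

Conversely, let $F$ be equivalent to $D_0-x$. The DAGs $F+x$ and $D_0$ have the same skeleton and the same arrows at $x$. A v-structure containing the sink $x$ consists of two such arrows, so it occurs in both DAGs or in neither. All other v-structures and separated edges agree by the choice of $F$. Hence $F+x\in\bD(G)$.

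The equivalence class of $D_0-x$ is therefore $\{D-x : D\in\bD(G)\}$, and its essential graph is $G-x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reorder}]
Let $P$ be the common set of parents outside $K$, and let $D'$ be the reoriented graph. A directed cycle of $D'$ can lie neither entirely inside nor entirely outside $K$. It would thus contain a segment $u\to w_1\to\dots\to w_r\to u'$ with $u,u'\in K$, $r\geq1$ and all $w_i\notin K$. Then $w_r\in P$, so $u\to w_1\to\dots\to w_r\to u$ would be a directed cycle of $D$. Hence $D'$ is a DAG.

If $a\to b$ is an arrow inside $K$ in either DAG, then every other parent of $b$ lies in $K\cup P$ and is adjacent to $a$. So no edge inside $K$ lies in a v-structure of either DAG. No such edge is separated, and all other edges are unchanged, so $D'$ is equivalent to $D$. As the order of $K$ was arbitrary, every edge inside $K$ is a line.
\end{proof}

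For the key lemma, we note a consequence of \eqref{eq:line}:
\begin{equation}
\label{eq:sink}
\text{if $s$ is a possible sink and $a\in\nb_G(s)$, then every vertex $b\neq a$ adjacent to $s$ is adjacent to $a$.}
\end{equation}
Otherwise a representative with sink $s$ would contain the v-structure $a\to s\leftarrow b$.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
The set $K=\{v\}\cup\nb_G(v)$ has property (a) by \eqref{eq:sink} and property (b) by \eqref{eq:line}. We find a representative with property (c) by induction on the number of vertices.

If $K=\{v\}$, any representative will do. Otherwise $v$ lies on a line, so it has an outgoing arrow in some representative. Let $x$ be a sink of that representative; then $x\ne v$. By Lemma~\ref{lem:sink}, $G-x$ is an essential graph with possible sink $v$. By induction, $K\setminus\{x\}$ is a block of some $F\in\bD(G-x)$, and hence of $D=F+x\in\bD(G)$.

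If $x\notin K$, we are done. If $x\in K$, it remains to show that
\[
\pa_D(x)\setminus K=\pa_D(v)\setminus K .
\]
The vertices $x$ and $v$ are neighbors, and both are possible sinks. By \eqref{eq:sink}, applied to each of them, they are adjacent to the same vertices outside $K$. Each such vertex $w$ is a parent of $x$, because $x$ is a sink of $D$. It is also a parent of $v$: the edge between $w$ and $v$ is not a line, so it has the same direction in $D$ as in a representative with sink $v$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minmax}]
Take any representative and list its vertices as $v_1,\dots,v_p$ so that all arrows point forward. Let $K_i$ consist of $v_i$ and its earlier neighbors in $G$, and put $m=\max_i|K_i|$. Each vertex has fewer than $m$ earlier neighbors, so coloring greedily in this order gives a proper coloring with at most $m$ colors. In particular, $\omega(G)\le m$.

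Choose $i$ with $|K_i|=m$. Remove the sinks $v_p,\dots,v_{i+1}$ in turn, apply Lemma~\ref{lem:key} to the sink $v_i$ of what remains, and add $v_{i+1},\dots,v_p$ back as sinks. By Lemma~\ref{lem:sink}, this gives a representative of $G$ in which $K_i$ is a block. By Lemma~\ref{lem:reorder}, $K_i$ is a clique of $G$, so $m=\omega(G)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Color $G$ properly with $0,\dots,\omega(G)-1$, using Proposition~\ref{prop:minmax}. Let $I_j$ be the set of vertices whose color has a $1$ as its $j$-th least significant binary digit. For any $D\in\bD(G)$, a line of $\mcE_{\mcI_k}(D)$ is also a line of $G$, since adding targets can only shrink the equivalence class. By \eqref{eq:line}, it is separated by none of $I_1,\dots,I_k$. The colors in a clique of $\mcE_{\mcI_k}(D)$ are thus distinct and congruent modulo $2^k$, so there are at most $\lceil\omega(G)/2^k\rceil$ of them.

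(ii) Let $I_1$ be the first target of the strategy. By Proposition~\ref{prop:minmax}, some representative has a block $K$ of size $\omega(G)$; let $P$ be its common set of outside parents. By Lemma~\ref{lem:reorder}, reordering $K$ so that $K\cap I_1$ precedes $K\setminus I_1$ gives a representative $D_1$. Both parts are $\mcI_1$-blocks of $D_1$, with outside parents $P$ and $P\cup(K\cap I_1)$, respectively. By Lemma~\ref{lem:reorder} again, both are cliques of $G_1=\mcE_{\mcI_1}(D_1)$. Hence $\omega(G_1)\ge\omega(G)/2$.

Show $G_1$ to the learner, and repeat the argument with $G_1$ and the next target. After $k$ steps we have $\mcI_j$-essential graphs $G_j$ with
\[
\bD(G)\supset\bD(G_1)\supset\dots\supset\bD(G_k)
\qquad\text{and}\qquad
\omega(G_k)\ge\omega(G)/2^k .
\]
Any $D\in\bD(G_k)$ satisfies $\mcE_{\mcI_j}(D)=G_j$ for all $j\le k$. With $D$ as the true DAG, the strategy therefore chooses exactly these targets and ends with $G_k$. Since $\omega(G_k)$ is an integer, the claim follows.
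\end{proof}

\end{document}
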